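# Safe Determination of Smoothing Parameter for Penalized Spline Regression: A Threshold at Effective Rank $N^{3/4}$

Claude

*Autonomous unpublished manuscript*

A smoothing parameter selector is called safe if, for every regression function, the resulting penalized spline has no larger risk than the unpenalized regression spline. We study how efficient a safe selector can be, assuming Gaussian errors with known variance and squared error at the design points. The answer depends on the rank $N$ of the penalty and on its effective rank $\rho$ relative to the design. Yoshida's direct method, written for this loss, is safe exactly when $\rho\ge4$, but it then always retains more than a quarter of the risk of the regression spline. The room for improvement changes at $\rho\asymp N^{3/4}$. If $\rho/N^{3/4}\to\infty$, Mallows' $C_p$ is eventually safe and secures at least a fraction $1-o(1)$ of the gain of the best fixed parameter, uniformly in the regression function. If $\rho/N^{3/4}\to0$, no selector secures a fixed positive fraction and $C_p$ is eventually unsafe. In that case, for $\rho\ge3$, the smallest worst-case regret of a safe selector has exact order $\{N\log(N^{3/2}/\rho^2)\}^{1/2}$ in units of $\sigma^2/n$. For the quantile design of a density proportional to $x^\alpha$, $0\le\alpha<1$, with $K\to\infty$ equidistant knots and $K^{1+\alpha}=o(n)$, the change occurs at $\alpha=1/4$.

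## 1. Introduction

The penalized splines of O'Sullivan [1] and Eilers and Marx [2] add a roughness penalty to a regression spline in order to lower its risk. The weight of the penalty is usually chosen by $C_p$ (Mallows [3]), generalized cross-validation (GCV; Craven and Wahba [4]), or restricted maximum likelihood (REML); see Krivobokova [5] for a comparison. Wand [6] and Yoshida [7] instead obtained closed formulas by expanding the risk around the regression spline. Yoshida's rule, called the direct method, is a relative of the ridge rule of Hoerl et al. [8].

The direct method rests on the fact that a small penalty lowers the variance to first order (Theorem 1 of [7]). Hence, for each regression function, some fixed smoothing parameter improves on the regression spline. We call a data-driven selector *safe* if it is at least as good as the regression spline for every regression function. We show that the direct method is safe under a weak condition, although its gain is limited. We then ask how far it can be improved while remaining safe.

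Two lines of earlier work are relevant. The first concerns explicit shrinkage rules that dominate least squares. Stein [9] and Li and Hwang [10] treated smoothers. Strawderman [11], Casella [12], and Maruyama and Strawderman [13] treated ridge-type rules driven by one quadratic form. A ratio of a trace to a largest eigenvalue is a familiar quantity there.

The second line concerns comparison with the best fixed parameter. Li [14] proved the asymptotic optimality of $C_p$, and Kneip [15] bounded its regret by a multiple of the square root of the oracle risk. Chernousova et al. [16] and Bellec and Yang [17] obtained smaller remainders by averaging several fits. Such additive bounds do not imply safety, because the oracle gain can be arbitrarily small. The closest work is that of Tibshirani and Rosset [18]. They showed that $C_p$ dominates least squares when at least five coordinates are shrunk and all are shrunk equally. They also pointed out the obstacle for a general ridge penalty: the criterion can be multimodal, so its minimizer may be discontinuous.

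The present paper connects the two lines for Gaussian errors with known variance and squared error at the design points. Let $N$ be the rank of the penalty and $\rho$ its effective rank, defined in (3). We prove that $C_p$ is safe when $\rho$ exceeds a large multiple of $N^{3/4}$ and unsafe when $\rho$ is below a small multiple. In the latter range we give a lower bound for all selectors. For $\rho\ge3$ we match it, which determines the trade-off between safety and regret up to absolute constants. These bounds are nonasymptotic and hold for every design of full rank. To our knowledge, neither the threshold nor the trade-off was known before.

Section 2 fixes the notation. Section 3 treats the direct method, and Section 4 gives the main results for general selectors. Section 5 exhibits both regimes in one family of designs, and Section 6 discusses limitations. All theorems are proved in the appendix.

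## 2. Penalized Spline Estimator

We observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $x_i\in[0,1]$ are fixed, the $\varepsilon_i$ are independent $N(0,\sigma^2)$, and $\sigma^2$ is known. The function $f$ is arbitrary.

Let $\mathbf B(x)=(B_1(x),\dots,B_{K+p}(x))^T$ be the B-splines of degree $p$ with knots $k/K$, $0\le k\le K$, the boundary knots being repeated. We assume that $Z=(B_j(x_i))_{ij}$ has full column rank. For $1\le m<K+p$, let $D_m$ be the $m$th difference matrix and put $\Omega=D_m^TD_m$. The rank of $\Omega$ is $N=K+p-m$. The estimator is

$$\hat f_\lambda(x)=\mathbf B(x)^T(Z^TZ+\lambda\Omega)^{-1}Z^T\mathbf Y,\qquad 0\le\lambda\le\infty, \tag{2}$$

where $\lambda=\infty$ denotes the limit. Thus $\hat f_0$ is the regression spline.

Let $\gamma_1\ge\dots\ge\gamma_N>0$ be the nonzero eigenvalues of $(Z^TZ)^{-1}\Omega$, and define

$$s_j=\frac{\gamma_j}{\gamma_1},\qquad \rho=\sum_{j=1}^Ns_j\in[1,N]. \tag{3}$$

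We call $\rho$ the effective rank. It can be computed before the responses are observed.

A selector $\hat\lambda$ is any measurable function of $\mathbf Y$ with values in $[0,\infty]$. Its risk is the design average of the mean squared error, in units of $\sigma^2/n$:

$$R(\hat\lambda,f)=\frac1{\sigma^2}\sum_{i=1}^nE\big[\{\hat f_{\hat\lambda}(x_i)-f(x_i)\}^2\big]. \tag{4}$$

Let $R^*(f)$ be the minimum of $R(\lambda,f)$ over fixed $\lambda$. The gain of $\hat\lambda$ and the oracle gain are

$$\Gamma(\hat\lambda,f)=R(0,f)-R(\hat\lambda,f),\qquad \Gamma^*(f)=R(0,f)-R^*(f).$$

We always have $\Gamma^*(f)>0$ (Lemma A.3). Define the harm, the regret, and the efficiency by

$$\mathrm{Harm}(\hat\lambda)=\sup_f\{-\Gamma(\hat\lambda,f)\}_+,\qquad \mathrm{Reg}(\hat\lambda)=\sup_f\{R(\hat\lambda,f)-R^*(f)\},\qquad \mathrm{Eff}(\hat\lambda)=\inf_f\frac{\Gamma(\hat\lambda,f)}{\Gamma^*(f)}. \tag{5}$$

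The selector is safe if $\mathrm{Harm}(\hat\lambda)=0$, or equivalently if $\mathrm{Eff}(\hat\lambda)\ge0$.

We use the coordinates of Demmler and Reinsch [19]. There are orthonormal vectors $\mathbf u_1,\dots,\mathbf u_N$ in the column space of $Z$ on which the hat matrix of (2) has eigenvalues $(1+\lambda\gamma_j)^{-1}$. On their orthogonal complement it is a fixed projection of rank $m$. Put $y_j=\mathbf u_j^T\mathbf Y/\sigma$, so that $y=\theta+z$ with $z\sim N(0,I_N)$. Every $\theta\in\mathbb R^N$ arises from some spline $f$. Write

$$t=\gamma_1\lambda,\qquad a_j=a_j(t)=\frac{ts_j}{1+ts_j},\qquad A_t=\mathrm{diag}(a_j),\qquad Q=\sum_{j=1}^Ns_j^2y_j^2.$$

The fit estimates $\theta$ by $y-A_ty$. Hence $R(0,f)=N+r(f)$, where $r(f)\ge m\ge1$ is the part of the risk that does not depend on the selector. For $\hat t=\gamma_1\hat\lambda$,

$$\Gamma(\hat\lambda,f)=-E[L(\hat t)],\qquad L(t)=\|A_ty\|^2-2z^TA_ty. \tag{6}$$

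Up to a term free of $t$, the $C_p$ criterion is

$$U(t)=\|A_ty\|^2-2\,\mathrm{tr}A_t, \tag{7}$$

and $E[U(t)]=E[L(t)]$ for fixed $t$. We denote its smallest minimizer on $[0,\infty]$ by $\hat t_C=\gamma_1\hat\lambda_C$.

Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

## 3. Risk of the Direct Method

We write formula (21) of [7] for the present setting, taking the design points as its grid and using the true $\sigma^2$. One term of that formula estimates the inner product of the bias of $\hat f_0$ with a spline. On the design points this inner product is exactly zero by the normal equations, so we omit the term. With $\tilde{\mathbf b}=(Z^TZ)^{-1}Z^T\mathbf Y$, the direct method becomes

$$\hat\lambda_D=\frac{\sigma^2\,\mathrm{tr}\{(Z^TZ)^{-1}\Omega\}}{\tilde{\mathbf b}^T\Omega(Z^TZ)^{-1}\Omega\tilde{\mathbf b}},\qquad\text{that is,}\qquad \hat t_D=\frac\rho Q. \tag{8}$$

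**Theorem 1.** *The selector (8) is safe if and only if $\rho\ge4$. In that case, for every $f$,*

$$\tfrac14R(0,f)<R(\hat\lambda_D,f)<R(0,f). \tag{9}$$

For comparison, the mixed model underlying REML states that $y_j\sim N(0,1/a_j)$ independently. With known variance, REML therefore minimizes $\sum_j(a_jy_j^2-\log a_j)$.

**Proposition 2.** *REML with known variance is not safe if $\rho<N/2+2$.*

*Remark 3.* When $\rho\ge4$, the average squared error of (8) has expectation greater than $\sigma^2(K+p)/(4n)$, even for $f=0$. With the choice $K=5n^{2/5}$ used in the simulations of [7], its rate is therefore never faster than $n^{-3/5}$. This is compatible with the rate in Theorem 2 of [7], where $K$ is chosen so that $\hat f_0$ is already rate optimal. For general penalty matrices the constant $1/4$ cannot be raised: if all $s_j=1$, $f=0$, and $N\to\infty$ with $r(f)$ fixed, then $\hat t_D\to1$ in probability and the risk ratio tends to $1/4$.

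*Remark 4.* The loss (4) is the appropriate one for a guarantee over all $f$. Suppose that integrated squared error were used instead. Adding to $f$ a function $g$ that vanishes at the design points leaves the data unchanged, but changes the gain by $2\int g\,E[\hat f_{\hat\lambda}-\hat f_0]$. Safety would then force $E[\hat f_{\hat\lambda}-\hat f_0]=0$ for all $f$. For distinct design points, completeness gives $\hat f_{\hat\lambda}=\hat f_0$ almost surely.

## 4. Extension to General Selectors

By Theorem 1, the direct method can be safe and yet far from the oracle. The next theorem limits every possible improvement. For $0\le H\le\infty$, put

$$\ell(H)=\log\left(e+\frac{\sqrt N}{H+\rho^2/N}\right). \tag{10}$$

Let $f_\mu$ be the spline whose vector of values at the design points is $\sigma\mu\mathbf u_1$.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, if $\rho\le c_0N^{3/4}$, every selector satisfies*

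$$\mathrm{Eff}(\hat\lambda)\le C\left(\frac\rho{N^{3/4}}\right)^{c},\qquad \mathrm{Reg}(\hat\lambda)\ge c\sqrt{N\,\ell(\mathrm{Harm}(\hat\lambda))}. \tag{11}$$

*This remains true if $f$ in (5) is restricted to any class containing $\{f_\mu:\sqrt N/2\le\mu\le2\sqrt N\}$.*

The exponent $3/4$ cannot be increased. It is also the threshold for the safety of $C_p$.

**Theorem 6.** *There are absolute constants $c_1,C_1>0$ with the following properties.*

*(a) If $\rho>C_1N^{3/4}$, then*

$$\mathrm{Eff}(\hat\lambda_C)\ge1-\frac{C_1^2N^{3/2}}{\rho^2}>0. \tag{12}$$

*In particular, $R(\hat\lambda_C,f)<R(0,f)$ for every $f$.*

*(b) If $\rho\le c_1N^{3/4}$, then $c\sqrt N\le\mathrm{Harm}(\hat\lambda_C)\le C\sqrt N$.*

To attain the regret bound in (11), we use a damped direct rule unless $C_p$ gives strong evidence against it. Given a tolerated harm $H\in[0,\infty)$, put

$$\hat t_0=\frac{\hat t_D}{4(1+\hat t_D)}=\frac\rho{4(Q+\rho)},\qquad \Delta=C_2\sqrt{N\ell(H)},$$

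and define $\hat\lambda_H=\hat t_H/\gamma_1$ by

$$\hat t_H=\begin{cases}\hat t_C,&U(\hat t_0)-U(\hat t_C)\ge\Delta,\\ \hat t_0,&\text{otherwise.}\end{cases} \tag{13}$$

**Theorem 7.** *There is an absolute choice of $C_2$ such that, whenever $\rho\ge3$ and $0\le H<\infty$, we have $\mathrm{Reg}(\hat\lambda_H)\le C\sqrt{N\ell(H)}$ and, for every $f$,*

$$R(\hat\lambda_H,f)<R(0,f)+H, \tag{14}$$

$$R(\hat\lambda_H,f)\le R^*(f)+C\sqrt{R^*(f)\log\{e+R^*(f)\}}. \tag{15}$$

With $H=0$, the rule (13) keeps the safety of the direct method, and its risk is at most $\{1+o(1)\}R^*(f)$ whenever $R^*(f)\to\infty$. Since $\ell$ is decreasing, Theorems 5 and 7 give the whole trade-off.

**Corollary 8.** *If $3\le\rho\le c_0N^{3/4}$ and $0\le H<\infty$, then, up to absolute constants,*

$$\inf\{\mathrm{Reg}(\hat\lambda):\mathrm{Harm}(\hat\lambda)\le H\}\asymp\sqrt{N\log\left(e+\frac{\sqrt N}{H+\rho^2/N}\right)}. \tag{16}$$

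*Remark 9.* The exponent has a simple origin. At $f_\mu$ with $\mu^2\approx N$, the choices $\lambda\approx0$ and $\lambda=\infty$ have nearly equal risks. Deciding between them is a preliminary test, and its errors cost order $\sqrt N$. Meanwhile a small penalty gains order $\rho^2/N$. This gain pays for the errors of the test when $\rho^2\gtrsim N^{3/2}$. The failure of preliminary test estimators to be minimax is classical (Sclove et al. [20]), as is the device of bounding the maximal risk (Hodges and Lehmann [21]). The logarithm comes from an asymmetric two-point argument in the spirit of Lepskii [22] and Brown and Low [23].

*Remark 10.* Theorems 5 and 6 and Corollary 8 use only the sequence form (6). They therefore hold for any nonzero nonnegative definite $\Omega$, including smoothing splines and ridge regression. For ridge regression, $\rho$ is at least $N$ divided by the condition number of $Z^TZ$. Hence ridge regression tuned by $C_p$ dominates least squares in prediction loss whenever this condition number is below $N^{1/4}/C_1$. This extends the domination result of [18] to unequal eigenvalues for large $N$, while Theorem 6(b) shows that it cannot extend to all designs.

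## 5. Example

Both regimes occur for ordinary penalized splines. Fix $p$, $m$, and $0\le\alpha<1$, and take

$$x_i=(i/n)^{1/(1+\alpha)},\qquad i=1,\dots,n. \tag{17}$$

These are the quantiles of the density $(1+\alpha)x^\alpha$. In this section and in the proof of Theorem 11, constants may depend on $p$, $m$, and $\alpha$.

**Theorem 11.** *Under (17), suppose that $K\to\infty$ and $K^{1+\alpha}=o(n)$. Then, for large $n$, the matrix $Z$ has full column rank and $\rho\asymp K^{1-\alpha}$. Moreover, uniformly in $0\le\mu\le2\sqrt N$,*

$$\max_{0\le l\le p}\|f_\mu^{(l)}\|_\infty^2\le C\sigma^2K^{2p+2+\alpha}/n. \tag{18}$$

Since $N\sim K$, Sections 3 and 4 give the conclusions in Table 1.

Table 1: Consequences of Theorem 11 for large $n$.

| | $0\le\alpha<1/4$ | $1/4<\alpha<1$ |
|---|---|---|
| Direct method (8) | Safe, risk above $K/4$ | Safe, risk above $K/4$ |
| REML | Not safe if $\alpha>0$ | Not safe |
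| $C_p$ | Safe | Harm of order $\sqrt K$ |
| Best efficiency of any selector | At least $1-O(K^{2\alpha-1/2})$ | Tends to $0$ |
| Best regret of a safe selector | $O(\sqrt K)$ | Of order $\sqrt{K\log K}$ |

*Remark 12.* For $K\asymp n^{1/(2p+3)}$, as in Theorem 2 of [7], the right side of (18) tends to zero. The functions responsible for the lower bounds then tend uniformly to zero together with their first $p$ derivatives.

## 6. Discussion

For $\rho\ge4$, the direct method never loses to the regression spline, but it reduces the risk by less than a factor of four. It can be replaced by a safe rule that follows the oracle to first order. Above the threshold $N^{3/4}$, $C_p$ is already such a rule. Far below the threshold, safety has the unavoidable price (16).

Several restrictions should be kept in mind. The constants have not been optimized, and the safety of $C_p$ is not decided for $c_1<\rho/N^{3/4}\le C_1$. The lower bounds are worst-case statements, attained at functions that depend on $n$. The harm of $C_p$ is at most of order $\sqrt N$, which is small compared with the risk of the regression spline.

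Theorem 5 covers selectors that estimate $\sigma^2$, including GCV, but our positive results assume that $\sigma^2$ is known. Their extension to an estimated variance, and to additive models with several smoothing parameters, remains open.

## Appendix

We begin with five lemmas. Stein's identity [9] states that $E[z_jg(y)]=E[\partial_jg(y)]$ when $g$ is absolutely continuous in $y_j$ for almost all values of the other coordinates and $\partial_jg$ is integrable. We also use the standard bounds

$$\log E\big[e^{u(z_1^2-1)}\big]\le\frac{u^2}{1-2|u|}\quad(|u|<\tfrac12),\qquad P\{F(z)\ge E[F(z)]+u\}\le e^{-u^2/2}\quad(u\ge0), \tag{A.1}$$

where $F$ is any 1-Lipschitz function.

The first lemma combines Stein's identity with the sign argument used for positive-part estimators (Baranchik [24]).

**Lemma A.1.** *Let $N\ge4$ and $t=\hat t_D$. Put $v_j=ts_j$, $T=\sum_jv_j=t\rho$, and $w_j=s_j^2y_j^2/Q$. For a Lipschitz, piecewise smooth $h$ on $[0,\infty)$ with $h(0)=0$, define*

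$$k(v)=T\,\frac{h(v)-1+(1+v)^{-2}}{v^2}+2vh'(v),\qquad \Psi=\sum_jw_jk(v_j)-\sum_jh(v_j).$$

*If $h(v)\ge2v/(1+v)$ for all $v$, then $E[L(\hat t_D)]\le E[\Psi]$. If $h(v)\le2v/(1+v)$ for all $v$, then $E[L(\hat t_D)]\ge E[\Psi]$.*

*Proof.* Put $d_j=h(v_j)-2a_j$. Since $z_j=y_j-\theta_j$,

$$L(t)=\sum_j\{h(v_j)-2a_j+a_j^2\}y_j^2-\sum_jh(v_j)y_jz_j-\sum_jd_j\theta_jy_j.$$

In the first sum, $-2a_j+a_j^2=(1+v_j)^{-2}-1$ and $y_j^2=Tw_j/v_j^2$. For the second sum, $y_j\partial_jv_j=-2w_jv_j$, so Stein's identity gives

$$E[h(v_j)y_jz_j]=E[h(v_j)-2w_jv_jh'(v_j)].$$

All terms are integrable because $E[1/Q]<\infty$. Hence $E[L(t)]=E[\Psi]-\sum_jE[d_j\theta_jy_j]$.

Under either hypothesis $d_j$ has a constant sign, and it is even in $y_j$. The conditional mean of $\theta_jy_j$, given $|y_j|$ and the other coordinates, is nonnegative. Thus $E[d_j\theta_jy_j]$ is zero or has the sign of $d_j$. □

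The second lemma is a tail calculation of the kind used by Berger [25].

**Lemma A.2.** *Fix the design, let $f=f_\mu$, and let $\mu\to\infty$. Suppose that $\hat t=\kappa/y_1^2+O(\mu^{-7/2})$ uniformly on $\{\|z\|\le\log\mu\}$, for a constant $\kappa>0$. Then $\mu^2E[L(\hat t)]\to\kappa(\kappa+4-2\rho)$.*

*Proof.* We have $|L|\le3(\mu+\|z\|)^2$, so the complement of the event contributes $o(\mu^{-2})$. On the event,

$$a_1y_1=\frac\kappa\mu-\frac{\kappa z_1}{\mu^2}+O(\mu^{-5/2}),\qquad a_jy_j=\frac{\kappa s_jz_j}{\mu^2}+O(\mu^{-5/2})\quad(j\ge2).$$

Therefore, uniformly on the event,

$$L(\hat t)=-\frac{2\kappa z_1}\mu+\frac1{\mu^2}\Big(\kappa^2+2\kappa z_1^2-2\kappa\sum_{j\ge2}s_jz_j^2\Big)+o(\mu^{-2}).$$

The first term integrates to zero by symmetry, and the second gives the stated limit. □

From now on, write $\beta=\sum_js_j^2\theta_j^2$ and $M=-U(\hat t_C)\ge0$. Note that $E[Q]\le\beta+\rho$.

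**Lemma A.3.** *For every $f$ and every $q\ge N$,*

$$E[M]\ge\Gamma^*(f)\ge\frac{\rho^2}{\beta+3\rho},\qquad P(Q\le q)^{1/2}\le\frac{Cq}{\beta+3\rho}.$$

*Proof.* First, $E[M]\ge\max_tE[-U(t)]=\Gamma^*(f)$. Next,

$$U(t)\le t^2Q-\frac{2t\rho}{1+t}\le t^2(Q+2\rho)-2t\rho.$$

Taking expectations at $t=\rho/(\beta+3\rho)$ gives the bound on $\Gamma^*(f)$.

The last assertion is trivial for $\beta\le4q$. For $\beta>4q$, project $(s_jy_j)_j$ on the direction of $(s_j\theta_j)_j$. This gives $\sqrt Q\ge\sqrt\beta+\zeta$, where $\zeta$ is centered normal with variance at most one. Hence $P(Q\le q)\le e^{-\beta/8}$, and $(\beta+3\rho)e^{-\beta/16}\le2\beta e^{-\beta/16}\le C$. □

The next lemma uses the ordering of the smoothers, as in [14, 15].

**Lemma A.4.** *Let $X=\sup\{|L(t)-U(t)|:\|A_ty\|^2\le2N\}$. For every $f$ and $u\ge0$,*

$$P(X>u\sqrt N)\le Ce^{-cu^2}.$$

*Proof.* We have

$$U(t)-L(t)=2\sum_ja_j(t)(z_j^2-1)+2\sum_ja_j(t)\theta_jz_j.$$

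Let $t_1\in(0,\infty]$ be the largest $t$ with $\|A_t\theta\|\le4\sqrt N$; it is not random. On $\{\|z\|\le2\sqrt N\}$, every $t$ in the supremum satisfies $t\le t_1$. For $0<t\le t_1$, both $a_j(t)$ and

$$\frac{a_j(t)}{a_j(t_1)}=\frac{s_j+1/t_1}{s_j+1/t}$$

lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts therefore gives, on this event,

$$X\le2\max_k\Big|\sum_{j\le k}(z_j^2-1)\Big|+2\max_k\Big|\sum_{j\le k}a_j(t_1)\theta_jz_j\Big|.$$

The Gaussian sums have variance at most $16N$. For $u\le16\sqrt N$, Doob's maximal inequality and (A.1) show that the right side exceeds $u\sqrt N$ with probability at most $Ce^{-cu^2}$. In the same range, $P(\|z\|>2\sqrt N)\le e^{-N/2}\le e^{-cu^2}$.

For $u>16\sqrt N$, use $X\le2N+2\sqrt{2N}\|z\|$, which follows from (6) and (7). Then $X>u\sqrt N$ implies $\|z\|>\sqrt N+u/8$, and (A.1) applies. □

Since $U(\hat t_C)\le0$, we have $\|A_{\hat t_C}y\|^2\le2N$. Lemmas A.3 and A.4 therefore give

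$$L(\hat t_C)\le-M+X,\qquad \mathrm{Reg}(\hat\lambda_C)\le\sup_fE[X]\le C\sqrt N. \tag{A.2}$$

The last lemma identifies a region where $C_p$ cannot jump. There the implicit differentiation considered in [18] is justified.

**Lemma A.5.** *On $\{Q>32N\}$, the map $g(y)=A_{\hat t_C}y$ is smooth, each $\partial_jg_j$ is bounded, and*

$$M\le\frac{2\rho^2}Q,\qquad \|g\|^2-2\,\mathrm{div}\,g\le-M+\frac{24M}\rho.$$

*Proof.* We have $\|A_ty\|^2\ge Qt^2/(1+t)^2$. Hence $U(t)>0$ for $t\ge1/3$. For $t\le1/3$, the same inequality gives $-U(t)\le2t\rho-9t^2Q/16\le2\rho^2/Q$, which is the first assertion.

On $[0,1/3]$,

$$U''(t)=2\sum_j\frac{s_j^2y_j^2(1-2ts_j)}{(1+ts_j)^4}+4\sum_j\frac{s_j^2}{(1+ts_j)^3}\ge\frac23\sum_j\frac{s_j^2y_j^2}{(1+ts_j)^4}>0.$$

Also $U'(0)=-2\rho<0$. Thus $\hat t_C$ is the unique zero of $U'$ in $(0,1/3)$, and it is smooth by the implicit function theorem. Since $\partial_jU'(t)=4ts_j^2y_j(1+ts_j)^{-3}$, at $t=\hat t_C$ we obtain

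$$\partial_jg_j=a_j-\frac{4ts_j^3y_j^2}{(1+ts_j)^5U''(t)}.$$

The subtracted terms are nonnegative and sum to at most $6t$. Hence each $\partial_jg_j$ is bounded and $\|g\|^2-2\,\mathrm{div}\,g\le-M+12t$.

Finally, $U'(t)=0$ reads $\sum_j(1-a_j)a_j^2y_j^2=\sum_j(1-a_j)a_j$. As $a_j\le1/4$, this yields $\|g\|^2\le\frac43\mathrm{tr}A_t$. Therefore $M\ge\frac23\mathrm{tr}A_t\ge t\rho/2$, so $12t\le24M/\rho$. □

*Proof of Theorem 1.* Lemma A.2 applies to $\hat t_D$ with $\kappa=\rho$. The limit is $\rho(4-\rho)$, so the direct method is not safe when $\rho<4$.

Now let $\rho\ge4$, so that $N\ge4$. In the notation of Lemma A.1, $\sum_jw_j=1$ and $0<v_j\le t\le T/4$. On any interval where $h(v)=2v/(1+v)$, we have $k(v)=(T+4v)/(1+v)^2$.

*Upper bound.* Take $h(v)=\max\{v,2v/(1+v)\}$. If $t\le1$, then $\sum_jh(v_j)\ge2T/(1+t)$. Since $(1+s_j)(1+t)\le2(1+ts_j)$,

$$k(v_j)\le\frac{T(1+s_j)}{(1+ts_j)^2}<\frac{2T}{1+t}.$$

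If $t>1$, then $T>4$ and $\sum_jh(v_j)\ge T$. For $v_j<1$ we have $k(v_j)\le T/(1+v_j)<T$. For $v_j>1$ we have

$$k(v_j)\le T\,\frac{v_j-3/4}{v_j^2}+2v_j\le\frac T3+\frac T2<T.$$

Thus $\Psi<0$ almost surely, which proves the right inequality of (9).

*Lower bound.* Take $h(v)=\min\{2v/(1+v),(3-v)/4\}$. On the first branch $k(v)\ge0$. On the second branch, the tangent inequality $(1+v)^{-2}\ge(2-v)/4$ and $T\ge4v$ give

$$k(v)\ge-\frac T4+\frac{T(v-1)^2}{4v^2}-\frac v2\ge-\frac T4+\frac v2+\frac1v-2\ge-\frac T4-(2-\sqrt2).$$

Also $\sum_jh(v_j)\le(3N-T)/4$. Hence $\Psi\ge-3N/4-(2-\sqrt2)$. Since $r(f)\ge1$,

$$R(\hat\lambda_D,f)\ge r(f)+\frac N4-(2-\sqrt2)>\frac{r(f)+N}4.\qquad\square$$

*Proof of Proposition 2.* Let $f=f_\mu$ and work on $\{\|z\|\le\log\mu\}$. All terms of the REML criterion are nonnegative, and its value at $t=\mu^{-2}$ is $O(\log\mu)$. A minimizer therefore has $a_1y_1^2=O(\log\mu)$, so $0<\hat t=O(\mu^{-2}\log\mu)$. The score equation $\sum_j(1-a_j)(a_jy_j^2-1)=0$ then gives $\hat t=N/y_1^2+O(\mu^{-4}\log^3\mu)$. Lemma A.2 applies with $\kappa=N$, and its limit is positive when $\rho<N/2+2$. □

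*Proof of Theorem 5.* Put $H=\mathrm{Harm}(\hat\lambda)$ and $\omega=\sqrt N/(H+\rho^2/N)$. Let $\omega_0$ be a sufficiently large absolute constant, and set $c_0^2=1/(2\omega_0)$.

If $\omega<\omega_0$, then $H\ge\sqrt N/(2\omega_0)$. In this case $\mathrm{Eff}(\hat\lambda)<0$, $\mathrm{Reg}(\hat\lambda)\ge H$, and $\ell(H)\le\log(e+\omega_0)$, so (11) holds.

We may therefore assume $\omega\ge\omega_0$. Put $\tau=\{(\log\omega)/45\}^{1/2}$, which is as large as we need. Since $\omega\le N^{3/2}$,

$$\sqrt N\ge e^{15\tau^2},\qquad \frac{1+H+\rho^2/N}{\sqrt N}\le2e^{-15\tau^2}. \tag{A.3}$$

*Step 1: reduction to a test.* Let $f=f_\mu$ with $\sqrt N/2\le\mu\le2\sqrt N$, so that $\theta=(\mu,0,\dots,0)^T$. Put

$$V=\sum_{j\ge2}z_j^2,\qquad W=\sum_{j\ge2}s_jz_j^2,\qquad \delta=1-a_1=\frac1{1+t}.$$

Then

$$L(t)=(\mu-\delta y_1)^2-z_1^2-V+\sum_{j\ge2}\frac{z_j^2}{(1+ts_j)^2}. \tag{A.4}$$

Suppose first that $t\le95$. The last sum is at least $V-2tW\ge V-192a_1W$. Also $(\mu-\delta y_1)^2=(a_1\mu-\delta z_1)^2\ge a_1^2N/8-z_1^2$. Minimizing over $a_1$ gives

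$$L(t)\ge-2z_1^2-CW^2/N.$$

Suppose next that $95<t\le\infty$, so that $\delta<1/96$. Let $\mathcal G=\{V\ge N/2,\ |z_1|\le\sqrt N\}$ and $\eta=W/V$. On $\mathcal G$ we have $(\mu-\delta y_1)^2\ge\mu^2-12\delta N$. By Jensen's inequality and $t\le1/\delta$, the last sum in (A.4) is then at least

$$\frac V{(1+t\eta)^2}\ge V\Big(\frac\delta{\delta+\eta}\Big)^2\ge\frac N8\min\Big(1,\frac{\delta^2}{\eta^2}\Big).$$

Now $1/8-12\delta>0$ and $\delta^2/(8\eta^2)-12\delta\ge-288\eta^2$. Since $\eta\le2W/N$ on $\mathcal G$, we obtain there

$$L(t)\ge\mu^2-V-z_1^2-CW^2/N.$$

Outside $\mathcal G$, (A.4) gives $L(t)\ge\mu^2-V-z_1^2-4N$.

Chebyshev's inequality gives $P(\mathcal G^c)\le C/N$, and $E[W^2]\le3\rho^2$. The bounds above hold simultaneously for all $t$, so they apply to any selector. With $\psi=I(\hat t>95)$, we conclude that

$$\Gamma(\hat\lambda,f_\mu)\le E_\mu[(V-\mu^2)\psi]+C(1+\rho^2/N). \tag{A.5}$$

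*Step 2: small harm forces a small level.* Put $\xi=(V-N)/\sqrt N$, $\mu_0=\sqrt N-\tau$, and $\mu_1=\sqrt N+4\tau$. By (A.3), both means lie in the range of Step 1.

We have $\Gamma(\hat\lambda,f_{\mu_1})\ge-H$ and $\mu_1^2-V\ge\sqrt N(8\tau-\xi)$. Thus (A.3) and (A.5) give

$$E_{\mu_1}[(8\tau-\xi)\psi]\le Ce^{-15\tau^2}.$$

Pointwise, $\psi\le(8\tau-\xi)\psi+(\xi-8\tau+1)_+$. Using $u_+\le e^{4\tau u}$ and (A.1), we find for large $\tau$ that

$$E[(\xi-8\tau+1)_+]\le\exp\Big\{-32\tau^2+4\tau+\frac{16\tau^2}{1-8\tau/\sqrt N}\Big\}\le e^{-15\tau^2}.$$

Hence $E_{\mu_1}[\psi]\le Ce^{-15\tau^2}$.

*Step 3: a small level forces small power.* The laws of $\mathbf Y/\sigma$ under $\mu_0$ and $\mu_1$ are standard Gaussian shifts at distance $5\tau$. Let $\Phi$ be the standard normal distribution function. If $E_{\mu_0}[\psi]>\Phi(-0.4\tau)$, the Neyman–Pearson lemma gives $E_{\mu_1}[\psi]\ge\Phi(-5.4\tau)$. Since $5.4^2/2<15$, this contradicts Step 2 for large $\tau$. Therefore $E_{\mu_0}[\psi]\le e^{-0.08\tau^2}$.

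We have $V-\mu_0^2\le\sqrt N(2\tau+|\xi|)$ and $E[\xi^2]\le2$. By (A.3), (A.5), and the Cauchy–Schwarz inequality,

$$\Gamma(\hat\lambda,f_{\mu_0})\le C\tau\sqrt N\,e^{-0.04\tau^2}.$$

On the other hand, the fixed choice $\lambda=\infty$ shows that $\Gamma^*(f_{\mu_0})\ge N-\mu_0^2\ge\tau\sqrt N$. The ratio of the two gains is thus at most $C\omega^{-1/1125}\le1/2$. Consequently

$$\mathrm{Reg}(\hat\lambda)\ge\tau\sqrt N/2\ge c\sqrt{N\ell(H)}.$$

If $H>0$, the efficiency is negative. If $H=0$, then $\omega=N^{3/2}/\rho^2$, and the bound on the ratio is the first inequality of (11). Only the functions $f_\mu$ were used, which proves the last assertion of the theorem. □

*Proof of Theorem 6.* (a) Let $g=A_{\hat t_C}y$ and

$$\chi(y)=\min\Big\{1,\frac{(\sqrt Q-6\sqrt N)_+}{2\sqrt N}\Big\}.$$

Then $\chi=0$ for $Q\le36N$, $\chi=1$ for $Q\ge64N$, and $\|\nabla\chi\|\le1/(2\sqrt N)$. Also $\|g\|\le\sqrt{2N}$. By Lemma A.5, Stein's identity applies to $\chi g$ and yields

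$$E[\chi L(\hat t_C)]=E[\chi(\|g\|^2-2\,\mathrm{div}\,g)]-2E[g^T\nabla\chi]\le-E[\chi M]+\frac{24}\rho E[M]+2P(Q\le64N).$$

By (A.2), Lemma A.4, and the Cauchy–Schwarz inequality,

$$E[(1-\chi)L(\hat t_C)]\le-E[(1-\chi)M]+C\sqrt N\,P(Q\le64N)^{1/2}.$$

Lemma A.3 gives $P(Q\le64N)^{1/2}\le CN\rho^{-2}E[M]$. Adding the two displays and using $1/\rho\le N^{3/2}/\rho^2$, we obtain an absolute $C_1$ with

$$\Gamma(\hat\lambda_C,f)\ge\Big(1-\frac{C_1^2N^{3/2}}{\rho^2}\Big)E[M].$$

When the factor is positive, $E[M]\ge\Gamma^*(f)$ gives (12).

(b) Let $H=\mathrm{Harm}(\hat\lambda_C)$. By (A.2), $H\le\mathrm{Reg}(\hat\lambda_C)_+\le C\sqrt N$. For $c_1\le c_0$, Theorem 5 then forces $\ell(H)\le C$. Hence $H+\rho^2/N\ge c\sqrt N$, with $c$ independent of $c_1$. Taking also $c_1^2\le c/2$ completes the proof. □

*Proof of Theorem 7.* *Step 1: gain of the damped rule.* Since $\hat t_0\le1/4$ and $\hat t_0Q\le\rho/4$,

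$$\|A_{\hat t_0}y\|^2\le\hat t_0\rho/4\le2N,\qquad \tfrac45\hat t_0\rho\le\mathrm{tr}A_{\hat t_0}\le N/4.$$

Therefore $-N/2\le U(\hat t_0)\le0$ and $|L(\hat t_0)-U(\hat t_0)|\le X$. From $\partial_j\hat t_0=-2\hat t_0s_j^2y_j/(Q+\rho)$ we get $\mathrm{div}(A_{\hat t_0}y)\ge\mathrm{tr}A_{\hat t_0}-2\hat t_0$. Stein's identity, the condition $\rho\ge3$, and Jensen's inequality give

$$E[L(\hat t_0)]\le\Big(\frac14-\frac85+\frac43\Big)\rho E[\hat t_0]\le-\frac{\rho^2}{240(\beta+3\rho)}. \tag{A.6}$$

*Step 2: cost of switching.* Take $C_2\ge1$, and let $\mathcal S$ be the event in the first line of (13). On $\mathcal S$ we have $M\ge\Delta\ge\sqrt N$. Lemma A.5 then implies

$$Q\le q:=\max(32N,\,2\rho^2/\sqrt N).$$

On $\mathcal S$ we also have $L(\hat t_C)-L(\hat t_0)\le2X-\Delta$. Write $\ell=\ell(H)\ge1$. By Lemma A.4 and the Cauchy–Schwarz inequality,

$$E[L(\hat t_H)]-E[L(\hat t_0)]\le C\sqrt N\,e^{-cC_2^2\ell}P(Q\le q)^{1/2}\le\epsilon\sqrt N\,e^{-\ell}P(Q\le q)^{1/2},$$

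where $\epsilon\in(0,1)$ can be made arbitrarily small by increasing $C_2$. By (10),

$$\sqrt N\,e^{-\ell}\le H+\min(\sqrt N,\rho^2/N)\le H+32\rho^2/q.$$

Lemma A.3 therefore bounds the cost of switching by $\epsilon H+C\epsilon\rho^2/(\beta+3\rho)$. Fix $C_2$ so that $C\epsilon<1/240$. Together with (A.6), this proves (14).

*Step 3: regret.* In both cases of (13), $L(\hat t_H)\le-M+\Delta+X$. Hence $\mathrm{Reg}(\hat\lambda_H)\le C\sqrt{N\ell}$. Since $\ell\le\log(e+N^{3/2})$, this proves (15) when $R^*(f)>N/8$. Since $R^*(f)\ge1$, it also proves (15) when $N$ is below any fixed absolute constant.

It remains to consider $R^*(f)\le N/8$, with $N$ so large that $\Delta\le N/8$. Let $t^*$ be the oracle value. Then $E[U(t^*)]\le-7N/8$. On $\mathcal S^c$, however,

$$U(t^*)\ge U(\hat t_C)>U(\hat t_0)-\Delta\ge-5N/8.$$

Thus, on $\mathcal S^c$, the variable $\|A_{t^*}y\|^2$ exceeds its mean by at least $N/4$. That mean is at most $2N$, so $\|A_{t^*}y\|$ exceeds its own mean by at least $\sqrt N/12$. By (A.1), $P(\mathcal S^c)\le e^{-N/288}$. It follows that

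$$R(\hat\lambda_H,f)-R(\hat\lambda_C,f)\le E[(\Delta+2X)I(\mathcal S^c)]\le C.$$

We finally use the oracle inequality of Kneip [15], restated as Theorem 1.1 in [16]. For Gaussian noise of unit variance and a closed, totally ordered family of commuting symmetric smoothers with eigenvalues in $[0,1]$, the $C_p$ choice has risk at most $R^*+C\sqrt{1+R^*}$, where $R^*$ is the smallest risk in the family. The hat matrices of (2) form such a family, and (15) follows. □

*Proof of Theorem 11.* Put $\nu=n/K^{1+\alpha}\to\infty$. The $k$th knot interval $I_k$ contains at most $C\nu k^\alpha$ design points. Divide its right half into $2p+2$ equal parts. For large $n$, the interior of each part contains at least $c\nu k^\alpha$ design points.

Using every second part, we can form at least $c\nu k^\alpha$ disjoint sets of $p+1$ design points, with the points of each set separated by at least $c/K$. Lagrange interpolation on these sets shows that every polynomial $g$ of degree at most $p$ satisfies

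$$\sum_{x_i\in I_k}g(x_i)^2\asymp\nu k^\alpha\sup_{I_k}g^2.$$

On $I_k$, the functions $B_k,\dots,B_{k+p}$ form a basis of these polynomials (de Boor [26]). After rescaling $I_k$, only finitely many such bases occur. Hence, for $g=\mathbf B^T\mathbf b$, we have $\sup_{I_k}g^2\asymp\sum_{j=k}^{k+p}b_j^2$. Summing over $k$ gives

$$\mathbf b^TZ^TZ\mathbf b\asymp\nu\sum_{j=1}^{K+p}j^\alpha b_j^2. \tag{A.7}$$

In particular, $Z$ has full column rank.

The $\gamma_j$ are the eigenvalues of $D_m(Z^TZ)^{-1}D_m^T$. By (A.7), this matrix lies between two constant multiples of $\nu^{-1}D_m\,\mathrm{diag}(j^{-\alpha})D_m^T$ in the positive semidefinite order. Every column of $D_m$ has norm at least one, and the operator norm of $D_m$ is at most $2^m$. Therefore $\gamma_1\asymp\nu^{-1}$ and $\sum_j\gamma_j\asymp\nu^{-1}K^{1-\alpha}$, so $\rho\asymp K^{1-\alpha}$.

Finally, the coefficient vector of $f_\mu$ satisfies $\mathbf b^TZ^TZ\mathbf b=\sigma^2\mu^2\le4\sigma^2N$. By (A.7), $\|\mathbf b\|^2\le C\sigma^2K^{2+\alpha}/n$. Since $\|f_\mu^{(l)}\|_\infty\le CK^l\max_j|b_j|$ for $l\le p$, we obtain (18). □
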